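# Matched Learning Is Minimax Rate Optimal for Correctly Specified Multi-Stage Treatment Regimes with Categorical Responses and No Propensity Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Matched learning (M-learning) estimates a treatment rule from observational records by comparing similar patients. We determine the minimax regret of this learning problem, up to constant factors, for any fixed number $T$ of stages. We assume no unmeasured confounding, bounded outcomes, $r$ response categories between stages, treatment and response probabilities bounded away from zero, and an optimal regime in a given Vapnik–Chervonenkis (VC) class. The propensity scores are otherwise arbitrary. The answer is governed by $m=2(1+r+\cdots+r^{T-1})$, the smallest size of a Fisher consistent matched set. For a fixed class and $k$ baseline strata, consistent learning from $n$ records is possible exactly when $n\gg k^{(2m-2)/(2m-1)}$. This threshold is $k^{2/3}$ for one stage and $k^{10/11}$ for two stages with a binary response, whereas estimating the optimal value takes nearly $k$ records. For $d$ covariates with density bounded above and below, and $\beta$-Hölder response probabilities and outcome means with $\beta\le1$, the minimax regret is of order $n^{-1/2}+n^{-m\beta/\{2\beta+(m-1)d\}}$. M-learning with sets of $m$ patients attains both rates. The lower bounds cover all estimators, under a shattering condition that linear rules satisfy. Finally, in the one-stage stratified problem with any nonlinear monotone matching function, randomizing treatment does not improve the minimax rate.

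**Keywords:** Dynamic treatment regimes; Individualized treatment rules; Matching; Minimax regret; Observational studies

## 1 Introduction

Electronic health records (EHRs) document long sequences of treatment decisions, but not the mechanism behind them. A prescription may depend irregularly on the physician, the insurer and a combination of diagnosis codes. Adjusting for these variables can create more strata than patients. The best treatment rule may nevertheless be simple. How many records are needed to find it when the propensity score cannot be modeled, and which method needs the fewest?

Existing regret theory mostly proceeds by estimating the value of each candidate rule. With known propensities, inverse weighting (Zhao et al., 2012) gives regret of order $\sqrt{V/n}$ over a class of VC dimension $V$ (Kitagawa & Tetenov, 2018). The root-$n$ rate survives in observational studies when the nuisance functions can be estimated fast enough, both for one stage (Athey & Wager, 2021) and for several (Sakaguchi, 2024). This route closes when strata are sparse. Zeng et al. (2024) showed that estimating a mean potential outcome with $k$ strata requires at least of order $k/\log k$ records. They obtained faster rates under a homogeneous treatment effect, which rules out personalization.

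Wu, Zeng and Wang (2020) proposed M-learning, which replaces inverse weighting by comparisons within matched pairs, scored by a matching function $g$. They gave an upper bound for one stage under smoothness conditions and left multiple stages to future work. Li and Yan (2024) obtained nearly root-$n$ regret for bias-corrected matching with infinitely smooth regressions. Recent work also studies pairwise preference criteria (Parnas et al., 2026) and the evaluation of dynamic regimes by matching (arXiv:2612.16068). To our knowledge, the minimax regret in the sparse setting has not been determined, and the right multi-stage form of a matched pair has not been identified.

In this paper we resolve both questions for correctly specified classes, with categorical intermediate responses and with treatment and response probabilities bounded away from zero. A matched set needs one patient for each decision point of each of the two strategies being compared. M-learning with such sets attains the minimax regret with no logarithmic loss, both for discrete confounders and for continuous confounders with a regular density and smoothness at most one. In particular, a regime can be learned from polynomially fewer records than are needed to evaluate it. For one stage and discrete confounders, we show that randomization can improve the rate only when $g$ is linear. We also show that the polynomial saving disappears if either correct specification or the lower bound on response probabilities is dropped.

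Several ingredients have precedents. Kallus (2021) exploited the fact that reweighting the population preserves a correctly specified optimal rule. Our matched sets resemble the trajectory trees of Kearns et al. (2000) and the artificial trajectories of Fonteneau et al. (2013). Close pairs appear in low-smoothness estimation in Robins et al. (2008), Gao and Han (2020), and Hou and Li (2026). Hiding rare categories among frequent ones is a lower-bound device from distribution testing, where the exponent $2/3$ also occurs (Chan et al., 2014; Diakonikolas & Kane, 2016; Canonne et al., 2018). The duality between sign-representing polynomials and moment matching is classical (Aspnes et al., 1994).

## 2 Methodology

### 2.1 Individualized Treatment Regimes

We observe $n$ independent copies of $(H,Y)$. Here $H\in\mathcal H$ contains the baseline covariates, and
$$Y=(A_1,S_1,\ldots,A_{T-1},S_{T-1},A_T,R)$$
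contains treatments $A_t\in\{-1,1\}$, responses $S_t\in\{1,\ldots,r\}$ with $r\ge2$, and an outcome $R\in[0,1]$. When $T=1$ we set $r=2$. Let $\theta_h$ be the law of $Y$ given $H=h$. Fix $0<\eta<1/r$, and let $\Theta_\eta$ be the set of laws under which every treatment and every response has conditional probability at least $\eta$ given the past.

A *decision point* is a string $s$ of responses of length $|s|\le T-1$. There are
$$L=1+r+\cdots+r^{T-1}$$
of them. A *strategy* $u\in\{-1,1\}^L$ assigns a treatment $u(s)$ to each decision point. For $a=\pm1$, let $u_a$ be the strategy that starts with $a$ and gives treatment $1$ thereafter. For $s=(s_1,\ldots,s_{t-1})$, define the event
$$E_{u,s}=\{A_1=u(\emptyset),\ S_1=s_1,\ A_2=u(s_1),\ \ldots,\ S_{t-1}=s_{t-1},\ A_t=u(s)\}.$$

Under the **mean criterion**, the value of $u$ is $U_u(\theta)=Q_{u,\emptyset}$, where
$$
Q_{u,s}=\begin{cases}E_\theta(R\mid E_{u,s}),&|s|=T-1,\\ \sum_{i=1}^rP_\theta(S_{|s|+1}=i\mid E_{u,s})\,Q_{u,si},&|s|<T-1.\end{cases}\tag{1}
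$$
Under consistency and sequential ignorability, $U_u(\theta_h)$ is the mean potential outcome of $u$ given $H=h$ (Robins, 1986).

For $T=1$ we also consider the **$g$ criterion** of Wu et al. (2020). For nondecreasing $g:[0,1]\to[0,1]$, it sets
$$U_u(\theta)=E\big[g(|R-R'|)\,I\{u(R-R')>0\}\big],$$
where $R$ and $R'$ are independent outcomes from arms $1$ and $-1$ of $\theta$. The choice $g\equiv1$ gives the conditional win probability. We call $g$ *linear* if $g(x)=g(1)x$ on $(0,1]$.

A *regime* $D$ maps $h$ to a strategy. Its regret is
$$\operatorname{Reg}(D)=E\,\ell(H,D(H)),\qquad \ell(h,u)=\max_vU_v(\theta_h)-U_u(\theta_h)\in[0,1].$$
Let $\mathcal C$ be a class of rules $\mathcal H\to\{-1,1\}$ of VC dimension $V\ge1$ that contains the constant $1$ and satisfies the usual measurability conditions. Let $\mathcal D$ consist of the regimes that use a rule from $\mathcal C$ at each decision point.

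### 2.2 Multi-Stage Matched Learning

To compare strategies $u$ and $v$, take $m=2L$ patients with similar covariates. Place one of the first $L$ patients at each decision point $s$. Let $I_u$ indicate that, for every $s$, the record at $s$ lies in $E_{u,s}$.

Next, walk down the tree from $\emptyset$. At a point $s$ with $|s|<T-1$, read the response $i=S_{|s|+1}$ of the patient placed there and move to $si$. At the last point, read the outcome of the patient placed there and call it $Z$. Define $I'_v$ and $Z'$ in the same way from the other $L$ patients. The comparison score is
$$q_{uv}=\text{the average of } I_uI'_v(Z-Z')\text{ over the } m!\text{ placements of the patients}.\tag{2}$$
For the $g$ criterion, replace $Z-Z'$ by $\operatorname{sign}(Z-Z')\,g(|Z-Z'|)$. In both cases $|q_{uv}|\le1$ and $q_{vu}=-q_{uv}$.

### 2.3 Weighting the Matched Sets

Partition $\mathcal H$ into cells. For discrete covariates the cells are single values, which is exact matching. Within each cell, group the patients in index order into disjoint sets of size $m$ and discard the remainder.

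Let $\mathcal M_2$ be the collection of all these sets. Let $\mathcal M_1$ contain only the first set of each cell that has one, and put $M_\alpha=|\mathcal M_\alpha|$. For a set $e$, let $Y_e$ denote its $m$ records and $H_e$ the covariates of its first member. Define
$$
G(D',D)=\sum_{\alpha=1}^2\frac1{\sqrt{M_\alpha}}\sum_{e\in\mathcal M_\alpha}q_{D'(H_e),D(H_e)}(Y_e),\qquad
\widehat D\in\arg\min_{D\in\mathcal D}\max_{D'\in\mathcal D}G(D',D).\tag{3}
$$
If there is no matched set, $\widehat D$ is an arbitrary fixed regime in $\mathcal D$. The term $\alpha=1$ protects rare cells from the noise of common ones, and the term $\alpha=2$ keeps full precision in common cells.

When $T=1$, we have $q_{uv}=(u-v)q_{1,-1}/2$. Then (3) is the zero-one classification problem of Wu et al. (2020), with disjoint pairs and two levels of weight.

## 3 Theoretical Properties

We first identify the necessary size of a matched set and then derive the minimax rates. All proofs are in the Appendix.

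### 3.1 Fisher Consistency

**Theorem 3.1.** *Let $m=2L$ and $w=\eta^{4LT}$.*

*(a) Under either criterion, if the $m$ records are independent with law $\theta\in\Theta_\eta$, then*
$$E\,q_{uv}=W_{uv}(\theta)\{U_u(\theta)-U_v(\theta)\},\qquad w\le W_{uv}(\theta)\le1 .$$

*(b) Under the mean criterion, no bounded function of fewer than $m$ independent records has an expectation with the same sign as $U_{u_1}(\theta)-U_{u_{-1}}(\theta)$ for all $\theta\in\Theta_\eta$. The same holds for every nonlinear $g$, even among laws with propensity $1/2$.*

**Remark 1.** Each decision point contributes an unknown denominator to (1). A decision depends only on a sign, so the denominators can be cleared rather than estimated. Clearing each one costs one patient, and part (b) shows that this cost cannot be reduced.

### 3.2 Minimax Rate with Discrete Confounders

We use the following conditions.

(A.1) $\theta_h\in\Theta_\eta$ for every $h$.

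(A.2) Some $D^*\in\mathcal D$ has $\operatorname{Reg}(D^*)=0$.

(A.3) There are disjoint infinite sets $B_1,\ldots,B_V\subset\mathcal H$ such that, for each $\sigma\in\{-1,1\}^V$, some rule in $\mathcal C$ equals $\sigma_b$ on $B_b$ for all $b$.

Condition (A.2) restricts which strategy is best, but not the sizes of the effects. Condition (A.3) is used only for lower bounds. It holds for linear rules on $\mathbb R^d$, and for any class whose rules ignore some confounder with infinitely many possible values.

Let $\mathcal P_k$ be the set of distributions that satisfy (A.1) and (A.2) and under which $H$ takes at most $k$ values. Infima below are over all estimators $\widetilde D$, which need not take values in $\mathcal D$. Define
$$
\rho_m(n,k,V)=\min\left\{1,\ \sqrt{\frac Vn}+\frac{k^{1-1/m}\{V(n\wedge k)\}^{1/(2m)}}{n}\right\}.
$$

**Theorem 3.2.** *Use the mean criterion, and assume (A.3) and $V\le n\wedge k$. With $m=2L$,*
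$$\inf_{\widetilde D}\sup_{P\in\mathcal P_k}E\operatorname{Reg}(\widetilde D)\asymp\rho_m(n,k,V),$$
*and $\widehat D$ with exact matching attains this order. If (A.2) is dropped and $\Delta=\inf_{D\in\mathcal D}\operatorname{Reg}(D)$, then*
$$E\operatorname{Reg}(\widehat D)\le C\big\{\rho_m(n,k,V)+\Delta^{1/2}+(k/n)^{1-1/m}\Delta^{1/m}\big\}.\tag{4}$$
*The constants depend only on $T$, $r$ and $\eta$.*

**Remark 2.** The estimator has no tuning parameter and uses neither $k$ nor $\eta$. For fixed $V$ and $n\to\infty$, the minimax regret tends to zero if and only if $k^{(2m-2)/(2m-1)}=o(n)$. It has the randomized-trial order $n^{-1/2}$ if and only if $k=O(n^{m/(2m-1)})$.

**Remark 3.** For $T=1$ and $k\lesssim n\log n$, Theorem 2 of Zeng et al. (2024) states that the minimax squared error for the mean outcome under treatment is at least of order $\{k/(n\log n)\}^2+1/n$. Their bound persists when all control outcomes are zero, because an analyst can always overwrite those outcomes by zero. Treating everyone is then optimal, so (A.2) holds. Hence, for fixed $V$ and $k^{2/3}\ll n\lesssim k/\log k$, the optimal rule can be learned consistently although its value cannot be estimated consistently.

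The next result describes the role of the matching function.

**Theorem 3.3.** *Let $T=1$, use the $g$ criterion with $g(1)>0$, and assume (A.3) and $V\le n\wedge k$. The minimax regret over $\mathcal P_k$ is of order $\rho_2(n,k,V)$, and $\widehat D$ with exact matching attains it. Over the submodel with propensity identically $1/2$, the minimax regret is of order*
$$\sqrt{V/n}\ \text{ if } g \text{ is linear},\qquad \rho_2(n,k,V)\ \text{ if } g \text{ is nonlinear}.$$
*The constants depend only on $g$ and $\eta$.*

### 3.3 Minimax Rate with Continuous Confounders

Let $\mathcal H=[0,1]^d$, and fix $0<\beta\le1$, $K>0$ and $0<c_0\le1$. Let $\mathcal P_\beta$ be the set of distributions satisfying (A.1), (A.2) and the following condition.

(A.4) The density of $H$ lies in $[c_0,1/c_0]$. For each treatment and response history, the conditional response probabilities and the conditional mean of $R$ change by at most $K\|h-h'\|_\infty^\beta$ between $h$ and $h'$.

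The propensity scores need not be continuous.

**Theorem 3.4.** *Use the mean criterion. Suppose $V\le n^{d/(2\beta+d)}$ and (A.3) holds with open cubes of side $c_1V^{-1/d}$. With $m=2L$ and $\delta_*=(V/n^m)^{1/\{2\beta+(m-1)d\}}$,*
$$\inf_{\widetilde D}\sup_{P\in\mathcal P_\beta}E\operatorname{Reg}(\widetilde D)\asymp\sqrt{\frac Vn}+\Big(\frac V{n^m}\Big)^{\beta/\{2\beta+(m-1)d\}}.$$
*The estimator $\widehat D$ attains this order when the cells are cubes of side comparable to $\delta_*\wedge n^{-1/d}$. The lower bound holds even if $H$ is known to be uniform. The constants depend only on $T,r,\eta,d,\beta,K,c_0$ and $c_1$.*

**Remark 4.** The cube condition holds for linear rules and for the class of all rules that are constant on the cells of a regular grid. For fixed $V$, the regret is of order $n^{-1/2}$ exactly when $\beta\ge d/2$. Below that threshold, the one-stage exponent $2\beta/(2\beta+d)$ is the familiar close-pair exponent for an unrestricted propensity (Robins et al., 2008; Gao & Han, 2020; Kennedy et al., 2024). The new feature is that each additional stage strictly lowers the exponent, which tends to $\beta/d$ as the tree grows.

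### 3.4 Necessity of the Assumptions

**Theorem 3.5.** *Use the mean criterion, let $H$ be uniform on $k$ points, and let $\mathcal C$ consist of the two constant rules. Fix $\epsilon\in(0,1)$ and let $k\to\infty$ with $n\le k^{1-\epsilon}$. Then*
$$\liminf_{k\to\infty}\ \inf_{\widetilde D}\sup_PE\Big\{\operatorname{Reg}(\widetilde D)-\min_{D\in\mathcal D}\operatorname{Reg}(D)\Big\}>0$$
*in each of the following models:*

*(a) $T=1$ and (A.1) holds, but (A.2) is dropped;*

*(b) $T=r=2$, (A.2) holds and treatment probabilities are at least $\eta$, but response probabilities may vanish.*

## 4 Implications for EHR Studies

Consider a two-line treatment plan in which the second drug depends on whether the patient responded to the first. Each strategy requires three matched patients. One received its first drug and supplies the response. The other two are a responder and a nonresponder who followed the strategy to the end, and they supply the outcomes. The two-stage analogue of a matched pair is therefore a set of six.

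Table 1 lists the rates for several designs.

**Table 1:** Consequences of Theorems 3.2 and 3.4, under their conditions, for a fixed rule class

| Design | Set size $m$ | Sample size threshold with $k$ strata | Regret for $\beta=1$, $d=4$ |
|---|---|---|---|
| One stage | 2 | $k^{2/3}$ | $n^{-1/3}$ |
| Two stages, $r=2$ | 6 | $k^{10/11}$ | $n^{-3/11}$ |
| Two stages, $r=3$ | 8 | $k^{14/15}$ | $n^{-4/15}$ |
| Three stages, $r=2$ | 14 | $k^{26/27}$ | $n^{-7/27}$ |

Theorem 3.3 also bears on the choice of $g$. A rank-based choice protects against outliers, but its target compares two patients with the same covariates. In the worst case it needs on the order of $k^{2/3}$ patients even in a randomized trial.

## 5 Discussion

In the models studied here, no weighting, regression or doubly robust method can improve on the worst-case rate of matching. Matching succeeds because it estimates value differences multiplied by an unknown positive weight, which is enough to choose a treatment.

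The results have limits. The constants in our bounds grow exponentially with the size of the tree, so the rates do not by themselves predict performance at practical sample sizes. We analyze the exact solution of (3), not a hinge-loss relaxation, and make no claim about computing time. Smoothness above one, smooth propensity scores, margin conditions and continuous intermediate responses are not covered.

## Appendix

Below, $C$ and $c$ are positive constants that depend only on the model constants and may change from line to line. We begin with three lemmas.

**Lemma A.1.** *Let $(H_i,\xi_i)$ be finitely many independent pairs, where $\xi_i$ is a real array indexed by pairs of strategies. Put $X_i(D,D')=\xi_i(D(H_i),D'(H_i))$. Then*
$$E\sup_{D,D'\in\mathcal D}\Big|\sum_i\{X_i(D,D')-EX_i(D,D')\}\Big|\le C\Big(V\sum_iE\|\xi_i\|_\infty^2\Big)^{1/2}.$$

*Proof.* Symmetrize and condition on the pairs. Let $z^2=\sum_i\|\xi_i\|_\infty^2$, and let $\mu$ put mass $\|\xi_i\|_\infty^2/z^2$ at $H_i$. By the VC covering bound (van der Vaart & Wellner, 1996, Theorem 2.6.4), there are at most $(C/\epsilon)^{CV}$ rules such that each member of $\mathcal C$ differs from one of them on $\mu$-mass at most $\epsilon^2$.

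Apply this to each of the $2L$ coordinates of $(D,D')$. The vectors $(X_i(D,D'))_i$ then have a Euclidean $C\epsilon z$-net of size at most $(C/\epsilon)^{CV}$. Dudley's entropy bound shows that the conditional Rademacher average is at most $Cz\sqrt V$. Jensen's inequality completes the proof. □

**Lemma A.2.** *Suppose the cells with positive probability are $j=1,\ldots,k$. Put*
$$\lambda_j=nP(H\in\text{cell }j),\qquad \ell_j(D)=E\{\ell(H,D(H))\mid H\in\text{cell }j\},\qquad\Gamma=\sum_j(\lambda_j\wedge1)^m.$$
*Suppose that, for all $u,v$ and all $h_1,\ldots,h_m$ in a common cell, the mean of $q_{uv}$ under $\theta_{h_1}\otimes\cdots\otimes\theta_{h_m}$ is within $\varepsilon$ of $W\{U_u(\theta_{h_1})-U_v(\theta_{h_1})\}$ for some $W\in[w,1]$. Then, with $\Delta=\inf_{\mathcal D}\operatorname{Reg}$,*
$$E\sum_j(\lambda_j\wedge1)^m\ell_j(\widehat D)\le C\Big(\sqrt{V\Gamma}+\varepsilon\sum_j\lambda_j^m+n\Delta\Big).\tag{5}$$
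*If $\varepsilon=0$, then also*
$$E\sum_{j:\lambda_j\ge1}\lambda_j\ell_j(\widehat D)\le C\big(\sqrt{Vn}+n\sqrt\Delta\big).\tag{6}$$

*Proof. Step 1: the loss on matched sets.* Condition on the cell labels of all patients. The matched sets are then independent. Since $U_u(\theta_h)-U_v(\theta_h)=\ell(h,v)-\ell(h,u)$, the conditional mean of $q_{D'(H_e),D(H_e)}(Y_e)$ for a set in cell $j$ lies between
$$w\ell_j(D)-\ell_j(D')-\varepsilon\quad\text{and}\quad\ell_j(D)+\varepsilon.$$
Let $\xi$ be the largest absolute deviation of $G$ from its conditional mean. Lemma A.1 gives $E(\xi\mid\text{labels})\le C\sqrt V$.

Fix $D^\circ\in\mathcal D$. Write $j(e)$ for the cell of $e$, and put
$$\Lambda_\alpha(D)=\sum_{e\in\mathcal M_\alpha}\ell_{j(e)}(D),\qquad b_\alpha=\Lambda_\alpha(D^\circ)+\varepsilon M_\alpha.$$
By (3), $G(D^\circ,\widehat D)\le\max_{D'}G(D',D^\circ)$. When $M_1\ge1$, it follows that
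$$w\sum_{\alpha=1}^2\frac{\Lambda_\alpha(\widehat D)}{\sqrt{M_\alpha}}\le2\xi+2\sum_{\alpha=1}^2\frac{b_\alpha}{\sqrt{M_\alpha}}.$$
Both terms on the left are nonnegative. Since $M_1\le M_2$ and $b_1\le b_2$, we obtain $w\Lambda_1(\widehat D)\le2\xi\sqrt{M_1}+4b_2$. If $\varepsilon=0$, then $b_\alpha\le M_\alpha$, so also $w\Lambda_2(\widehat D)\le\sqrt n\,(2\xi+4\sqrt{b_2})$. Both losses are zero when $M_1=0$.

The expected number of $m$-subsets of the patients in cell $j$ is at most $\lambda_j^m$. Hence $EM_1\le\Gamma$ and $EM_2\le\sum_j\lambda_j^m$. Moreover $E\Lambda_2(D^\circ)\le n\operatorname{Reg}(D^\circ)$. Letting $\operatorname{Reg}(D^\circ)\downarrow\Delta$ shows that $E\Lambda_1(\widehat D)$ and $E\Lambda_2(\widehat D)$ are bounded by the right sides of (5) and (6), respectively.

*Step 2: passage to the population.* Extend the sample to an infinite sequence and draw an independent $N'\sim\text{Poisson}(n/2)$. The cell counts $N_j'$ of the first $N'$ records are independent Poisson variables with means $\lambda_j/2$. Put $Z_{1j}=I(N_j'\ge m)$ and $Z_{2j}=\lfloor N_j'/m\rfloor$. Then
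$$EZ_{1j}\ge c(\lambda_j\wedge1)^m,\qquad EZ_{2j}\ge c\lambda_jI(\lambda_j\ge1),$$
$$\sum_j\operatorname{Var}Z_{1j}\le\Gamma,\qquad\sum_j\operatorname{Var}Z_{2j}\le n.$$
The last bound holds because $\lfloor\cdot/m\rfloor$ is 1-Lipschitz on the integers.

The event $\{N'\le n\}$ has probability at least $1/2$ and is independent of $\widehat D$. On this event, $\sum_jZ_{\alpha j}\ell_j(D)\le\Lambda_\alpha(D)$ for every $D$. Therefore
$$\frac12E\sum_j(EZ_{\alpha j})\ell_j(\widehat D)\le E\Lambda_\alpha(\widehat D)+E\sup_D\Big|\sum_j(Z_{\alpha j}-EZ_{\alpha j})\ell_j(D)\Big|.$$
Draw an independent covariate $H_j'$ from each cell. By Jensen's inequality, replacing $\ell_j(D)$ by $\ell(H'_j,D(H'_j))$ can only increase the last term. Lemma A.1 then bounds it by $C(V\sum_j\operatorname{Var}Z_{\alpha j})^{1/2}$. This proves (5) and (6). □

The next lemma constructs two populations that call for opposite first treatments but look identical on any $m-1$ matched patients.

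**Lemma A.3.** *Use the mean criterion or a nonlinear $g$. There are a finite set $\mathcal Y_0$, a constant $\gamma>0$, a probability $\nu$ on finitely many labels $\omega$, and laws $\theta_{\omega,\tau}\in\Theta_\eta$ on $\mathcal Y_0$, affine in $\tau\in[-1,1]$, with the following properties.*

*(i) Every point of $\mathcal Y_0$ has probability at least $\gamma$. For nonlinear $g$, the propensity is $1/2$. For the mean criterion, each response probability and outcome mean is affine in $\tau$, and its value at $\tau=0$ does not depend on $\omega$.*

*(ii) For $\sigma=\pm1$, $\tau\in[0,1]$ and $v\ne u_\sigma$, we have $U_{u_\sigma}(\theta_{\omega,\sigma\tau})-U_v(\theta_{\omega,\sigma\tau})\ge\gamma\tau$.*

*(iii) For $N<m$ and $\tau_1,\ldots,\tau_N\in[0,1]$, the law $\int\bigotimes_{i=1}^N\theta_{\omega,\sigma\tau_i}\,d\nu(\omega)$ does not depend on $\sigma$.*

*Proof for the mean criterion.* Index $m$ nodes by $j=(a,s)$, where $a=\pm1$ and $s$ is a decision point. Node $j$ represents the event $E_{u_a,s}$. When all treatments and responses are uniform, its probability is $f_j^\circ=2^{-|s|-1}r^{-|s|}$.

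*Step 1: moment matching.* Let $O\subset(0,\infty)^m$ be a small open box around $f^\circ$, and put
$$\Omega=\Big\{(f,y)\in O\times\mathbb R^m:\ \sum_jy_j/f_j>0\Big\}.$$
Let $\Phi(f,y)$ list all monomials in $(f,y)$ of total degree $m-1$ whose degree in $y$ is odd. We claim that $0$ lies in the convex hull of $\Phi(\Omega)$.

If not, the separating hyperplane theorem gives a nonzero linear combination $F$ of these monomials with $F\ge0$ on $\Omega$. Since $F$ is odd in $y$, it is nonpositive where $f\in O$ and $\sum_jy_j/f_j<0$. By continuity it vanishes where $f\in O$ and this sum is zero.

Number the nodes $1,\ldots,m$ and put
$$\Pi=\sum_jy_j\prod_{i\ne j}f_i.$$
Substituting $y_1=-f_1\sum_{j\ge2}y_j/f_j$ into $F$ gives a rational function that vanishes on an open set, and hence identically. Thus $\Pi$ divides $F$ as a polynomial in $y_1$ over the field $\mathbb R(f,y_2,\ldots,y_m)$. The coefficient of $y_1$ in $\Pi$ is $f_2\cdots f_m$. No $f_i$ with $i\ge2$ divides the remaining part of $\Pi$, because the term containing $y_i$ omits $f_i$. So $\Pi$ is primitive, and by Gauss's lemma it divides $F$ in $\mathbb R[f,y]$. This is impossible, since $\deg\Pi=m>\deg F$.

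Hence some finitely supported probability on $\Omega$ gives $\Phi$ mean zero. For each atom let $\bar f=f_{(1,\emptyset)}+f_{(-1,\emptyset)}$. Divide the atom by $\bar f$, multiply its weight by $\bar f^{\,m-1}$, and renormalize the weights. Call the result $\nu$, with labels $\omega=(f,y)$.

By homogeneity, $\Phi$ still has mean zero. On the support of $\nu$, we have $\bar f=1$, $\sum_jy_j/f_j>0$, and $f$ as close to $f^\circ$ as we wish. Multiplying by powers of $\bar f=1$ shows that every monomial of degree *at most* $m-1$ that is odd in $y$ has mean zero.

*Step 2: the laws.* Call $j=(a,s)$ a leaf if $|s|=T-1$. Put $\chi_j=ar^{-|s|}$ at leaves and $\chi_j=ar^{-|s|}/(4T)$ elsewhere. For a small $\kappa>0$, let
$$z_j=\frac{\kappa\tau y_j}{\chi_jf_j}.$$
Define $\theta_{\omega,\tau}$ by sending probability down the tree as follows.

- Node $j$ has probability $f_j$.
- At a non-leaf $j=(a,s)$, the responses $1,\ldots,r$ have conditional probabilities $1/r+z_j,\ 1/r-z_j,\ 1/r,\ldots,1/r$. Of the probability that reaches response $i$, the amount $f_{(a,si)}$ receives treatment $1$ and the rest receives $-1$.
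- At a leaf $j=(a,s)$, the outcome is Bernoulli with mean $1/2+\#\{t:s_t=1\}/(4T)+z_j$.
- After a treatment $-1$ at any stage $t\ge2$, all later treatments and responses are uniform, and $R$ is Bernoulli with mean $1/4$.

Choose $O$ small and then $\kappa$ small. All propensities are then near $1/2$, all response probabilities are near $1/r$, and all leaf means lie in $[3/8,7/8]$. This gives $\theta_{\omega,\tau}\in\Theta_\eta$ and (i).

The probability of each complete record is a linear form in $f$ plus $\tau$ times a linear form in $y$. In a product of $N<m$ such probabilities, the part that depends on $\sigma$ consists of monomials of degree $N$ that are odd in $y$. Step 1 now gives (iii).

By (1), $U_{u_1}-U_{u_{-1}}$ is a polynomial in $z$ that vanishes at $0$ and has partial derivatives $\chi_j$ there. Thus
$$U_{u_1}-U_{u_{-1}}=\kappa\tau\sum_jy_j/f_j+O(\kappa^2\tau^2).$$
Since $\nu$ has finite support, (ii) holds for $v=u_{-\sigma}$ when $\kappa$ is small. Any other strategy $v$, with first treatment $a$, departs from $u_a$ with probability at least $\eta^{T-1}$. It then obtains mean $1/4$ instead of at least $3/8$. Hence $U_{u_\sigma}-U_v\ge U_{u_a}-U_v\ge\eta^{T-1}/8$, which completes (ii).

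*Proof for nonlinear $g$.* A monotone function that is additive on $(0,1]$ is linear. So there are $a,b>0$ with $a+b\le1$ and $g(a+b)\ne g(a)+g(b)$. Use the outcomes $(x_0,x_1,x_2)=(0,a,a+b)$, and define the antisymmetric form
$$\langle F,F'\rangle=\sum_{i,j}F_iF_j'\operatorname{sign}(x_i-x_j)\,g(|x_i-x_j|)$$
on $\mathbb R^3$. For arm distributions $F_1$ and $F_{-1}$, we have $U_1-U_{-1}=\langle F_1,F_{-1}\rangle$. The unit vectors satisfy
$$\langle e_1-e_0,e_2-e_0\rangle=g(a+b)-g(a)-g(b)\ne0,$$
so the form is nondegenerate on the plane of vectors with zero sum.

Let $F$ be the uniform distribution. In that plane, choose $p\ne0$ with $\langle p,F\rangle=0$, and then $p'$ with $\langle p,p'\rangle=1$. Let $\omega$ be uniform on $\{-1,1\}$, take propensity $1/2$, and for small $\kappa$ set
$$F_{-1}=F+\omega\kappa\tau p',\qquad F_1=F_{-1}+\omega\kappa p.$$
Then (i) holds, and $\langle F_1,F_{-1}\rangle=\kappa^2\tau$ gives (ii). Both arm distributions average to $F$ over $\omega$, which gives (iii) for $m=2$. □

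**Proof of Theorem 3.1.** Fix a placement of the patients. The event $I_uI'_v=1$ imposes one condition on each record, so its probability is
$$W_{uv}(\theta)=\prod_s\theta(E_{u,s})\,\theta(E_{v,s})\ge w.$$
Given this event, the records remain independent, and the record at point $s$ of the first tree has law $\theta(\cdot\mid E_{u,s})$. By backward induction on $|s|$, the walk started at $s$ has mean outcome $Q_{u,s}$. Hence $Z-Z'$ has conditional mean $U_u-U_v$. For the $g$ criterion, the corresponding identity follows directly from the definition of $U$. Averaging over placements proves (a).

For (b), by Lemma A.3(ii) such a function would have positive mean under every $\theta_{\omega,1}$ and negative mean under every $\theta_{\omega,-1}$. This contradicts Lemma A.3(iii). □

The lower bounds use two further facts. First, Lemma A.3(i) and affinity in $\tau$ bound the Kullback–Leibler (KL) divergence:
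$$\operatorname{KL}(\theta_{\omega,\tau},\theta_{\omega,-\tau})\le\chi^2(\theta_{\omega,\tau},\theta_{\omega,-\tau})\le C\tau^2.\tag{7}$$
Second, let $\sigma$ be uniform on $\{-1,1\}^V$. Suppose that flipping any one $\sigma_b$ changes the law of the data by KL divergence at most $1/8$. By Pinsker's inequality, every estimator then satisfies
$$P\{\widetilde D(h)\ne u_{\sigma_b}\}\ge3/8\quad\text{for all } h \text{ and } b.\tag{8}$$

Fix a label $\omega_0$ and put $\theta^\circ=\theta_{\omega_0,0}$. Both $u_1$ and $u_{-1}$ are optimal under $\theta^\circ$. The constructions for Theorems 3.2–3.4 use laws $\theta_{\omega,\sigma_b\tau}$ with $\tau\ge0$ on $B_b$, and $\theta^\circ$ elsewhere. They therefore satisfy (A.2), by (A.3) and Lemma A.3(ii).

**Proof of Theorem 3.2.** *Upper bound.* By Theorem 3.1(a), Lemma A.2 applies with $\varepsilon=0$. Also $\Gamma\le n\wedge k$ and $n\operatorname{Reg}(D)=\sum_j\lambda_j\ell_j(D)$. The cells with $\lambda_j\ge1$ are controlled by (6). For the others, Hölder's inequality and $\ell_j\le1$ give
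$$\sum_{j:\lambda_j<1}\lambda_j\ell_j(\widehat D)\le k^{1-1/m}\Big\{\sum_j(\lambda_j\wedge1)^m\ell_j(\widehat D)\Big\}^{1/m}.$$
Jensen's inequality, (5) and $\operatorname{Reg}\le1$ now yield (4). Under (A.2), $\Delta=0$.

*Lower bound, first term.* Let $H$ be uniform on $V$ points, one in each $B_b$. Give the $b$th point the law $\theta_{\omega_0,\sigma_b\tau}$ with $\tau=c\sqrt{V/n}$. By (7), flipping one sign costs at most $Cn\tau^2/V\le1/8$ for small $c$. By (8), the average regret is at least $3\gamma\tau/8$.

If $k<2V$, the second term of $\rho_m$ is at most $k/n\le2\sqrt{V/n}$, and we are done.

*Lower bound, second term.* Assume $k\ge2V$. For a small constant $c_2\in(0,1)$, put
$$J=\Big\lfloor\frac k{2V}\Big\rfloor,\qquad\zeta=\frac{n\wedge k}{16k},\qquad\lambda=c_2\min\Big[\frac nk,\ \Big\{\frac{V(n\wedge k)}{k^2}\Big\}^{1/(2m)}\Big]\le1.$$
Choose $J$ points in each $B_b$. Independently, each point is of one of two types:

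- with probability $\zeta$ it is *neutral*, with intensity $1$ and law $\theta^\circ$;
- otherwise it is *active*, with intensity $\lambda$ and law $\theta_{\omega,\sigma_b}$, where $\omega\sim\nu$.

Add one more point with intensity $32n$ and law $\theta^\circ$. Let $\Lambda$ be the total intensity, and give each point probability equal to its intensity divided by $\Lambda$. The resulting random distribution $P$ belongs to $\mathcal P_k$.

Draw a Poisson$(\Lambda)$ number of records from $P$. If there are at least $n$, apply $\widetilde D$ to $n$ of them chosen at random; given $P$, these form an ordinary sample. Otherwise output a fixed regime. This is a randomized function of the count vectors $x\in\mathbb N^{\mathcal Y_0}$ at the points. Given $\sigma$, these vectors are independent, and at each of the $J$ points of $B_b$ their law is
$$p_{\sigma_b}(x)=\frac1{x!}\Big\{\zeta e^{-1}(\theta^\circ)^x+(1-\zeta)e^{-\lambda}\lambda^{|x|}\int\theta_{\omega,\sigma_b}^{\,x}\,d\nu(\omega)\Big\},$$
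in multi-index notation.

By Lemma A.3(iii), $p_1(x)=p_{-1}(x)$ for $|x|<m$. Since $\theta_{\omega,\pm1}\le\theta^\circ/\gamma$, we always have $|p_1(x)-p_{-1}(x)|\le(\lambda/\gamma)^{|x|}(\theta^\circ)^x/x!$. Bounding the denominator below by the neutral term gives
$$\chi^2(p_{\pm1},p_{\mp1})\le\frac e\zeta\sum_{i\ge m}\frac{(\lambda/\gamma)^{2i}}{i!}\le\frac{C\lambda^{2m}}\zeta.$$
Flipping $\sigma_b$ therefore costs KL divergence at most $CJ\lambda^{2m}/\zeta\le Cc_2^{2m}$. So (8) holds for small $c_2$.

Fix one of the $VJ$ points, $h\in B_b$. Each of the following events has probability at most $1/16$:

- $h$ is neutral;
- more than $n$ points are neutral (Markov's inequality);
- fewer than $n$ records are drawn (Chebyshev's inequality at the added point).

Thus, with probability at least $3/16$, none of them occurs and $\widetilde D(h)\ne u_{\sigma_b}$. In that case $\Lambda\le34n$, and $h$ contributes at least $\gamma\lambda/(34n)$ to the regret. Summing over the $VJ\ge k/4$ points gives
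$$\sup_{P\in\mathcal P_k}E\operatorname{Reg}(\widetilde D)\ge c\,\frac{k\lambda}n\ge c\min\Big[1,\ \frac{k^{1-1/m}\{V(n\wedge k)\}^{1/(2m)}}n\Big].\qquad\square$$

**Proof of Theorem 3.3.** The preceding upper bound depends on the criterion only through Theorem 3.1(a), and the lower bounds only through Lemma A.3. For nonlinear $g$, both are available with $m=2$, and the laws of Lemma A.3 have propensity $1/2$. This proves both claims for nonlinear $g$.

For linear $g$, the regret and the score are $g(1)$ times those of the mean criterion, so Theorem 3.2 applies over $\mathcal P_k$. With propensity $1/2$, maximizing $\sum_iR_iI\{A_i=D(H_i)\}$ over $\mathcal D$ gives expected regret at most $C\sqrt{V/n}$ by Lemma A.1. The first lower-bound construction, with Bernoulli arm means $1/2\pm\sigma_b\tau/4$, gives the same order. □

**Proof of Theorem 3.4.** *Upper bound.* Use a grid of side $\delta$, where $1/\delta$ is the least integer that is at least $1/(\delta_*\wedge n^{-1/d})$. Fix $h_1,\ldots,h_m$ in a cell and a placement. The proof of Theorem 3.1(a) shows that $I_uI_v'(Z-Z')$ has mean $W(\widetilde U_u-\widetilde U_v)$ with $W\in[w,1]$. Here $\widetilde U$ is computed from (1), with each conditional probability or mean evaluated at the covariates of the patient placed at that point.

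By (A.4) and backward induction, $|\widetilde U_u-U_u(\theta_{h_1})|\le rTK\delta^\beta$, and likewise for $v$. After averaging over placements, Lemma A.2 applies with $\varepsilon=C\delta^\beta$.

Put $N_*=n^m\delta^{(m-1)d}$. Since $\lambda_j\asymp n\delta^d\le1$, both $\lambda_j^m$ and $(\lambda_j\wedge1)^m$ are of order $N_*P(H\in\text{cell }j)$. Dividing (5) by $N_*$ gives
$$E\operatorname{Reg}(\widehat D)\le C\big(\sqrt{V/N_*}+\delta^\beta\big).$$
If $\delta_*\le n^{-1/d}$, both terms are of order $\delta_*^\beta$. Otherwise $N_*\asymp n$ and $\delta\le\delta_*$. In either case the upper bound follows.

*Lower bound.* Let $H$ be uniform. Divide each $B_b$, up to a null set, into congruent open subcubes of a side $\delta$ to be chosen. For $h$ in a subcube, put
$$\psi(h)=\{\operatorname{dist}_\infty(h,\text{boundary of the subcube})/\delta\}^\beta,$$
and put $\psi=0$ elsewhere. Then $\int\psi\ge c$.

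Draw an independent $\omega\sim\nu$ for each subcube. On a subcube of $B_b$, set $\theta_h=\theta_{\omega,\sigma_ba\psi(h)}$, where $0<a\le(1\wedge K)\delta^\beta/2$. Elsewhere set $\theta_h=\theta^\circ$. By Lemma A.3(i), each response probability and outcome mean is a common constant plus a multiple of $a\psi$, with a coefficient in $[-1,1]$ that depends only on the subcube. Since $\psi$ is $\beta$-Hölder with constant $\delta^{-\beta}$ and vanishes on the boundaries, (A.4) holds.

Given $\sigma$ and all the covariates, the records in different subcubes are independent. Consider a subcube of $B_b$ with $N$ patients, and flip $\sigma_b$. If $N<m$, the law of its records is unchanged, by Lemma A.3(iii). Otherwise the KL divergence is at most $CNa^2$, by (7) and joint convexity. Moreover,
$$E\{NI(N\ge m)\}\le\min\{n\delta^d,(n\delta^d)^m\},$$
and $B_b$ has at most $1/(V\delta^d)$ subcubes. The total cost of the flip is therefore at most
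$$Ca^2\,\frac nV\,(1\wedge n\delta^d)^{m-1}.\tag{9}$$
Whenever (9) is at most $1/8$, (8) gives an average regret of at least $(3/8)\gamma a\int\psi\ge ca$.

First take $\delta=c_1V^{-1/d}$ and $a=c\sqrt{V/n}$. For small $c$, this $a$ is admissible because $V\le n^{d/(2\beta+d)}$, and (9) is at most $1/8$. This gives the first term.

For the second term, we may assume $\delta_*^\beta>\sqrt{V/n}$. The identity $\delta_*^{2\beta}=(V/n)(n\delta_*^d)^{1-m}$ then gives $\delta_*<n^{-1/d}\le V^{-1/d}$. So we can choose $\delta\in[c_1\delta_*/2,c_1\delta_*]$ that divides the side of $B_b$. With $a=c\delta^\beta$, (9) is at most $Cc^2$, and the regret is at least a constant multiple of $\delta_*^\beta$. □

**Proof of Theorem 3.5.** Fix an integer $p\ge1/\epsilon$ and put $\Psi=U_{u_1}-U_{u_{-1}}$. In each model we define laws $\theta(x,y)$ with binary $R$. Their point probabilities are affine in $y$ and are polynomials of degree at most two in $x$.

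For (a), let the propensity be $x$, and let the means in arms $1$ and $-1$ be $1/2+y/x$ and $1/2$. Then $\Psi=y/x$. Choose distinct $x_0,\ldots,x_{2p+1}$ near $1/2$.

For (b), let
$$P(S_1=2\mid A_1=1)=P(A_2=1\mid A_1=1,S_1=2)=x,$$
and let the treatment and response probabilities at all other histories be $1/2$. The outcome mean is

- $1/2+y/(1-x)$ after $(A_1,S_1,A_2)=(1,1,1)$;
- $1/2-y/x$ after $(1,2,1)$;
- $1/2$ after $(-1,\cdot,1)$;
- $1/4$ whenever $A_2=-1$.

For $x$ near $1/2$, we have $\Psi=0$. At $x=0$, the same polynomial point probabilities define a law under which response $2$ never follows $A_1=1$. Under that law $\Psi=y$, and we may assign propensity $1/2$ to the null history. Choose $x_0=0$ and distinct $x_1,\ldots,x_{2p+1}$ near $1/2$.

In both cases, the divided-difference weights $d_i=\pm\prod_{l\ne i}(x_i-x_l)^{-1}$ annihilate polynomials of degree at most $2p$. In (a), $|\sum_id_i/x_i|=\prod_ix_i^{-1}\ne0$, and we choose the common sign to make this sum positive. In (b), we choose it so that $d_0>0$.

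For $\sigma=\pm1$, let $\nu_\sigma$ select $\theta(x_i,\sigma\kappa\operatorname{sign}d_i)$ with probability proportional to $|d_i|$, where $\kappa>0$ is small. Then $\int\Psi\,d\nu_\sigma=\sigma\Psi_0$ for some $\Psi_0>0$. In (b), $u_\sigma$ is optimal throughout the support of $\nu_\sigma$, so (A.2) holds.

In a product of at most $p$ point probabilities, the part that depends on $\sigma$ is $\sigma\operatorname{sign}(d_i)$ times a polynomial in $x_i$ of degree at most $2p$. So at most $p$ records from one stratum have the same joint law under $\nu_1$ and $\nu_{-1}$.

Draw $\sigma$ uniformly, and draw the stratum laws independently from $\nu_\sigma$. The probability that some stratum has more than $p$ patients is at most $k(n/k)^{p+1}\to0$. Hence the data laws for $\sigma=\pm1$ have total variation distance $o(1)$.

Let $a(h)$ be the first treatment recommended by $\widetilde D$. A given stratum $h$ is unobserved with probability $1-o(1)$, and on that event $\theta_h$ is independent of the data given $\sigma$. Therefore $E\{a(h)\Psi(\theta_h)\}=o(1)$, uniformly in $h$ and $\widetilde D$. Since $u_{a(h)}$ is at least as good as $\widetilde D(h)$,
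$$E\{U_{u_\sigma}(\theta_h)-U_{\widetilde D(h)}(\theta_h)\}\ge\tfrac12E[\{\sigma-a(h)\}\Psi(\theta_h)]=\Psi_0/2-o(1).$$
The constant regime $u_\sigma$ lies in $\mathcal D$, so averaging over $h$ completes the proof. □

## References

Aspnes J, Beigel R, Furst M, & Rudich S (1994). The expressive power of voting polynomials. *Combinatorica*, 14, 135–148.

Athey S, & Wager S (2021). Policy learning with observational data. *Econometrica*, 89, 133–161.

Canonne CL, Diakonikolas I, Kane DM, & Stewart A (2018). Testing conditional independence of discrete distributions. *Proceedings of STOC*.

Chan SO, Diakonikolas I, Valiant G, & Valiant P (2014). Optimal algorithms for testing closeness of discrete distributions. *Proceedings of SODA*.

Diakonikolas I, & Kane DM (2016). A new approach for testing properties of discrete distributions. *Proceedings of FOCS*.

Fonteneau R, Murphy SA, Wehenkel L, & Ernst D (2013). Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Annals of Operations Research*, 208, 383–416.

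Gao Z, & Han Y (2020). Minimax optimal nonparametric estimation of heterogeneous treatment effects. *Advances in Neural Information Processing Systems*, 33.

Hou Y, & Li Z (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kallus N (2021). More efficient policy learning via optimal retargeting. *Journal of the American Statistical Association*, 116, 646–658.

Kearns M, Mansour Y, & Ng AY (2000). Approximate planning in large POMDPs via reusable trajectories. *Advances in Neural Information Processing Systems*, 12.

Kennedy EH, Balakrishnan S, Robins JM, & Wasserman L (2024). Minimax rates for heterogeneous causal effect estimation. *The Annals of Statistics*, 52, 793–816.

Kitagawa T, & Tetenov A (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86, 591–616.

Li X, & Yan Y (2024). Matching-based policy learning. arXiv:2407.08468.

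Matching-based evaluation for dynamic treatment regimes (2026). arXiv:2612.16068.

Parnas D, Even M, Josse J, & Shalit U (2026). Preference-based conditional treatment effects and policy learning. arXiv:2602.03823.

Robins JM (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7, 1393–1512.

Robins JM, Li L, Tchetgen E, & van der Vaart A (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 335–421.

Sakaguchi S (2024). Policy learning for optimal dynamic treatment regimes with observational data. arXiv:2404.00221.

van der Vaart AW, & Wellner JA (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Wu P, Zeng D, & Wang Y (2020). Matched learning for optimizing individualized treatment strategies using electronic health records. *Journal of the American Statistical Association*, 115, 380–392.

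Zeng Z, Balakrishnan S, Han Y, & Kennedy EH (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zhao Y, Zeng D, Rush AJ, & Kosorok MR (2012). Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*, 107, 1106–1118.
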